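# Asymptotic Normality of Neural Network Sieve Estimators with Slowly Growing Weight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Jiang, Sakhanenko and Lu proved that the average error of a least squares sigmoid network is asymptotically normal. Their theorem needs a narrow network, more than two moments, and two approximation conditions that they could not check. We replace these assumptions by explicit ones. Let $r_n$ be the number of hidden units and $V_n$ the bound on the output weights. For a regular design on the $d$-dimensional cube and a large enough bound on the input weights, normality holds for every continuous regression function once $r_n\gg(nV_n^2)^{d/(2d+1)}$ or $V_n\gtrsim\sqrt n$. Thus $V_n$ may diverge arbitrarily slowly, and no upper growth restriction is needed. If the regression function changes sign, the same holds for every design and every diverging bound on the input weights. For such functions the growth condition is necessary when $d=1$, and the exponent $d/(2d+1)$ is optimal in every dimension. Networks of any width give a normal limit for most values of the weight bound, provided the squared approximation error is $o(V_n/\sqrt n)$.

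*Keywords:* method of sieves, Kolmogorov width, pruning.

## 1. Introduction

Neural networks are routine tools for regression, and their rates of convergence are by now fairly well understood. Tests and confidence intervals also require a limit distribution, and the available limit theorems rest on assumptions that are hard to verify. This paper gives explicit conditions for one such theorem and studies how far they can be relaxed.

Consider the model
$$y_i=f_0(\boldsymbol x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where $f_0$ is continuous on a compact set $\mathcal X\subset\mathbb R^d$ and the design points $\boldsymbol x_i\in\mathcal X$ are non-random. The design and the errors may depend on $n$. We assume throughout:

**(E)** The errors are independent and centred, their squares are uniformly integrable, and $n^{-1}\sum_i\mathbb E\epsilon_i^2\to\sigma_0^2>0$.

This includes i.i.d. errors with a finite positive variance.

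Let $\sigma(z)=1/(1+e^{-z})$. A *unit* is a function $\sigma(\boldsymbol\gamma^T\boldsymbol x+\gamma_0)$, and $\mathcal U_M$ is the set of units with $\|\boldsymbol\gamma\|_1+|\gamma_0|\le M$. Put
$$\mathcal F(r,V,M)=\Big\{\alpha_0+\sum_{j=1}^r\alpha_j\phi_j:\ \phi_j\in\mathcal U_M,\ \sum_{j=0}^r|\alpha_j|\le V\Big\}.$$
The sieve is $\mathcal F_n=\mathcal F(r_n,V_n,M_n)$, where $r_n,V_n,M_n\to\infty$. Let $\mathbb Q_n(f)=n^{-1}\sum_i(y_i-f(\boldsymbol x_i))^2$. The *excess* of $f$ is the amount by which $\mathbb Q_n(f)$ exceeds its minimum over the sieve. A *sieve estimator* is any $\hat f_n\in\mathcal F_n$ with excess $o_p(1/n)$. We ask when
$$T_n:=\frac1{\sqrt n}\sum_{i=1}^n\big[\hat f_n(\boldsymbol x_i)-f_0(\boldsymbol x_i)\big]=\frac1{\sqrt n}\sum_{i=1}^n\epsilon_i+o_p(1)\xrightarrow{d}\mathcal N(0,\sigma_0^2).\tag{1.1}$$

Shen, Jiang, Sakhanenko and Lu (2019, Theorem 5.1) proved (1.1) for i.i.d. errors with a moment of order $2+\lambda$, under four conditions. Their (C1) is $r_nV_n\log(r_nV_n)=o(n^{1/4})$. Their (C2) is $n\rho_n^{-2}=o(V_n^\lambda)$, where $\rho_n^{-1}$ is the rate of convergence. Their (C3) and (C4) require certain perturbations of networks to lie very close to the sieve, and they left the verification of these two conditions open.

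Conditions of this type go back to Shen (1997). See Chen and White (1999) for smooth functionals of network estimators, and Fabozzi et al. (2024) for ReLU sieves. Ballarin, Gonon and Grigoryeva (2026) develop inference for networks whose input weights are random and fixed; their general sieve theorem also assumes a bound on the projection error of a local perturbation. For fully trained ReLU networks, Yang and Zhou (2024) obtain rates, but not limit laws, without an upper bound on the width.

Write $\bar e(f)=n^{-1}\sum_i(y_i-f(\boldsymbol x_i))$. By Lindeberg's theorem, (1.1) is equivalent to
$$\bar e(\hat f_n)=o_p(n^{-1/2}).$$
An unconstrained intercept would give this at once (Wüthrich, 2020; Igel and Oehmcke, 2022). Here $\alpha_0$ shares the budget $V_n$ with the other weights, so one expects a shrinkage bias when $V_n$ is small. Our main observation is that this bias disappears as soon as one hidden unit is free and the output weights are not all of one sign. The reason is the identity $\sigma(z)+\sigma(-z)=1$, which is known as a source of unidentifiability (Sussmann, 1992).

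The cost of freeing a unit leads to the following condition.

**(G)** $r_n/(nV_n^2)^{d/(2d+1)}\to\infty$ along every subsequence on which $V_n/\sqrt n\to0$.

Section 2 shows how to free a unit and how to use it, and Section 3 treats consistency. Section 4 proves (1.1) under (G), and gives two further results that apply to narrow networks in the range (C1). Section 5 shows that (G) is necessary for $d=1$ and that its exponent is optimal for all $d$.

*Notations.* Functions are identified with their vectors of values at the design points. We write $\langle f,g\rangle=n^{-1}\sum_if(\boldsymbol x_i)g(\boldsymbol x_i)$, with norm $\|\cdot\|_n$ and distance $\mathrm{dist}_n$. Constants in $\lesssim$ depend only on $d$, and $N(t,\cdot,\cdot)$ is a covering number. The set $\mathcal C$ consists of the networks, of any size, whose output weights $\alpha_0,\alpha_1,\dots$ are all nonnegative or all nonpositive. We say that $f_0$ *changes sign* if its positive and negative parts satisfy $\liminf_n\|f_0^\pm\|_n>0$.

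## 2. Existence of a Spare Unit

We first approximate the units by linear spaces. Let $\mathcal H$ be the class of indicators of half-spaces. Half-spaces cut $O(m^d)$ subsets from $m$ points, so the packing lemma of Haussler (1995), in the form given by Matoušek (1999, Lemma 5.14), yields
$$N(t,\mathcal H,L_2(Q))\lesssim t^{-2d},\qquad 0<t\le1,\tag{2.1}$$
for every finitely supported probability measure $Q$. Every unit lies in the convex hull of $\mathcal H$, because $\phi=\int_0^1\mathbb I\{\phi>u\}\,du$. Makovoz (1996) used entropy bounds of this kind to obtain approximation rates.

Define the Kolmogorov width
$$w_m=\min_{\dim E\le m}\ \max_{\phi\in\mathcal U_M}\mathrm{dist}_n(\phi,E),$$
where $E$ ranges over linear subspaces of $\mathbb R^n$. Clearly $w_n=0$.

**Proposition 2.1.** *We have $w_m\lesssim m^{-1/(2d)}$. If $M\ge1$ and $\kappa=1\vee\sup_{\mathcal X}\|\boldsymbol x\|_\infty$, then also $w_{(k+1)^d}\le2\kappa Me^{-k/(2\kappa M)}$ for all $k\ge1$.*

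*Proof.* For the first bound, let $E$ be the span of a $t$-net of $\mathcal H$ and use (2.1).

For the second we use Bernstein's theorem (Trefethen, 2013, Theorem 8.2). It states that a function which is analytic and bounded by 1 inside the ellipse with foci $\pm1$ and semi-axis sum $\varrho$ is within $2\varrho^{-k}/(\varrho-1)$ of a polynomial of degree $k$ on $[-1,1]$. Since $|\sigma(z)|\le1$ for $|\mathrm{Im}\,z|\le\pi/2$, it applies to $\sigma(\kappa Mz)$ with $\varrho=1+1/(\kappa M)$. Take for $E$ the polynomials of degree at most $k$ in $\boldsymbol x$. ∎

The next lemma is a quantitative form of Carathéodory's reduction. As in the pruning method of Hassibi and Stork (1993), the remaining weights compensate for the deleted one.

**Lemma 2.1.** *Let $f$ have excess $\eta$ in $\mathcal F(r,V,M)$. Let $m\le r-2$ and $p=Vrw_m/(r-m-1)^2$. Then there is $\tilde f\in\mathcal F(r-1,V,M)$ with*
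$$\mathbb Q_n(\tilde f)\le\mathbb Q_n(f)+p^2,\qquad\|\tilde f-f\|_n\le\sqrt\eta+p.$$

*Proof.* Keep the units $\phi_j$ of $f$ and minimize $\mathbb Q_n$ over the admissible output weights. Write the result as $f^\circ=\alpha_0+\sum_ja_j\psi_j$, with $a_j\ge0$ and $\psi_j=\pm\phi_j$. It is the projection of $y$ on a convex set containing $f$, so
$$\|f-f^\circ\|_n^2\le\mathbb Q_n(f)-\mathbb Q_n(f^\circ)\le\eta.$$
If some $a_j$ is zero we are done. Otherwise, whenever $\sum_ju_j=0$, the network $f^\circ+t\sum_ju_j\psi_j$ is admissible for small $|t|$. Hence
$$\Big\langle y-f^\circ,\sum_ju_j\psi_j\Big\rangle=0\quad\text{if }\sum_ju_j=0.\tag{2.2}$$

Let $E$ attain $w_m$, and let $P_E$ be the projection on $E$. Let $\Pi$ be the orthogonal projection of $\mathbb R^r$ on
$$\Big\{\boldsymbol u:\ \sum_ju_j=0,\ \sum_ju_jP_E\psi_j=0\Big\}.$$
Then $0\le\Pi_{jj}\le1$ and $\operatorname{tr}\Pi\ge r-m-1$. Put
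$$h_k=\sum_j\Pi_{jk}\psi_j=\sum_j\Pi_{jk}(\psi_j-P_E\psi_j).$$
If $G$ is the Gram matrix of the vectors $\psi_j-P_E\psi_j$, then $\sum_k\|h_k\|_n^2=\operatorname{tr}(\Pi G)\le rw_m^2$. Thus $\sum_k\|h_k\|_n\le rw_m$.

Among the indices with $\Pi_{kk}>0$, choose $k$ to minimize $p_k=a_k\|h_k\|_n/\Pi_{kk}$. By the Cauchy–Schwarz inequality,
$$\sqrt{p_k}\,(r-m-1)\le\sqrt{p_k}\sum_j\Pi_{jj}^{1/2}\le\sum_j(a_j\|h_j\|_n)^{1/2}\le(Vrw_m)^{1/2},$$
so $p_k\le p$.

The coefficients $a_j-t\Pi_{jk}$ of $f^\circ-th_k$ have a constant sum. Let $t$ be the first positive value at which one of them vanishes, and set $\tilde f=f^\circ-th_k$. Then $\tilde f\in\mathcal F(r-1,V,M)$. Since $t\le a_k/\Pi_{kk}$, we have $\|\tilde f-f^\circ\|_n\le p$. Finally, (2.2) gives $\mathbb Q_n(\tilde f)=\mathbb Q_n(f^\circ)+\|\tilde f-f^\circ\|_n^2$. ∎

A network with a spare unit can be shifted at no cost to the weight budget.

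**Lemma 2.2.** *If $f\in\mathcal F(r-1,V,M)$, $c\in\mathbb R$ and $f+c\notin\mathcal C$, then $f+c\in\mathcal F(r,V,M)$.*

*Proof.* If $\phi\in\mathcal U_M$, then $1-\phi\in\mathcal U_M$. Reflecting the units that have negative weights, we can write
$$f+c=\sum_{j=1}^{r-1}a_j\phi_j-t,\qquad a_j\ge0,\quad A:=\sum_ja_j\le V.$$
If $t\le0$, then $f+c\in\mathcal C$. The same is true if $t\ge A$, since $f+c=-\sum_ja_j(1-\phi_j)-(t-A)$. So $0<t<A$, and there is $k$ with $t':=t-\sum_{j<k}a_j\in[0,a_k]$. Then
$$f+c=-\sum_{j<k}a_j(1-\phi_j)-t'(1-\phi_k)+(a_k-t')\phi_k+\sum_{j>k}a_j\phi_j.$$
This network has $r$ units, no intercept, and total weight $A$. ∎

**Corollary 2.1.** *Let $r\ge n+2$, and let $V$, $M$ and the data be arbitrary. If a minimizer $\hat f$ of $\mathbb Q_n$ over $\mathcal F(r,V,M)$ takes both signs at the design points, then $\sum_i\hat f(\boldsymbol x_i)=\sum_iy_i$.*

*Proof.* Lemma 2.1 with $m=n$ gives $\hat f\in\mathcal F(r-1,V,M)$. For small $|c|$ the function $\hat f+c$ takes both signs, so it lies in $\mathcal F(r,V,M)$ by Lemma 2.2. Differentiate $\mathbb Q_n(\hat f+c)$ at $c=0$. ∎

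## 3. Consistency

Let $\mathcal B$ be the convex hull of $\mathcal H\cup(-\mathcal H)$, so that $\mathcal F(r,V,M)\subset V\mathcal B$. If a class bounded by 1 has $L_2$ covering numbers $O(t^{-v})$, then its convex hull has entropy $O(t^{-2v/(v+2)})$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). Therefore (2.1) gives
$$\log N(t,\mathcal B,\|\cdot\|_n)\lesssim t^{-2d/(d+1)}.\tag{3.1}$$

**Lemma 3.1.** *(i) If $\zeta_1,\dots,\zeta_n$ are independent and centred with variances at most $v^2$, then $\mathbb E\sup_{u\in\mathcal B}|\langle\zeta,u\rangle|\lesssim v/\sqrt n$.*

*(ii) If $u_n\in4V_n\mathcal B$ is random and $\|u_n\|_n=O_p(1)$, then $\langle\epsilon,u_n\rangle=o_p(V_n/\sqrt n)$.*

*Proof.* (i) The supremum is attained on $\mathcal H$. After symmetrization and conditioning on $\zeta$, the process is sub-Gaussian for the metric $n^{-1/2}\|\zeta\|_n\|\cdot\|_{L_2(Q)}$, where $Q$ has weights proportional to $\zeta_i^2$. Apply (2.1) and Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8).

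(ii) Let $\delta_n\to0$ and $\mathcal B_n=\{u\in\mathcal B:\|u\|_n\le\delta_n\}$. Since $V_n\to\infty$, it suffices to show that $\sqrt n\,\mathbb E\sup_{\mathcal B_n}|\langle\epsilon,u\rangle|\to0$. Write $\epsilon_i=\epsilon_i'+\epsilon_i''$, where $\epsilon_i'$ is the centred version of $\epsilon_i\mathbb I\{|\epsilon_i|\le\Gamma\}$. Hoeffding's inequality, Dudley's bound and (3.1) give
$$\sqrt n\,\mathbb E\sup_{\mathcal B_n}|\langle\epsilon',u\rangle|\lesssim\Gamma\delta_n^{1/(d+1)}\to0.$$
By (i) and (E), the contribution of $\epsilon''$ tends to zero as $\Gamma\to\infty$, uniformly in $n$. ∎

Let $\Delta_n=\mathrm{dist}_n(f_0,\mathcal F_n)$. Networks are dense in $C(\mathcal X)$ (Hornik, Stinchcombe and White, 1989), so $\Delta_n\to0$.

**Proposition 3.1.** *Every sieve estimator satisfies $\langle\epsilon,\hat f_n\rangle=o_p(V_n/\sqrt n)$ and*
$$\|\hat f_n-f_0\|_n^2\le\Delta_n^2+o_p(V_n/\sqrt n).$$
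*In particular, it is consistent whenever $V_n=O(\sqrt n)$.*

*Proof.* Comparison with the zero network gives $\|\hat f_n\|_n=O_p(1)$. If $f_n^*$ attains $\Delta_n$, then
$$\|\hat f_n-f_0\|_n^2\le\Delta_n^2+2\langle\epsilon,\hat f_n-f_n^*\rangle+o_p(1/n).$$
Both claims follow from Lemma 3.1(ii). ∎

## 4. Asymptotic Normality

We need one more perturbation, which is the relaxed greedy step of Jones (1992).

**Lemma 4.1.** *Let $f$ have excess $\eta\le4V^2$ in $\mathcal F(r,V,M)$. Then*
$$|\langle y-f,\phi\rangle|\le V^{-1}\langle y-f,f\rangle+2\sqrt\eta$$
*for $\phi\equiv1$. If $f\in\mathcal F(r-1,V,M)$, the same holds for every $\phi\in\mathcal U_M$.*

*Proof.* For $0<s\le V$, the network $f+s(\pm\phi-f/V)$ lies in $\mathcal F(r,V,M)$, and $\|\pm\phi-f/V\|_n\le2$. Hence
$$-\eta\le-2s\langle y-f,\pm\phi-f/V\rangle+4s^2.$$
Take $s=\sqrt\eta/2$, or let $s\downarrow0$ if $\eta=0$. ∎

The main theorem uses either of two conditions on $f_0$.

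**(S1)** $\liminf_n\mathrm{dist}_n(f_0,\mathcal C)>0$.

**(S2)** There are $f_n^*\in\bigcup_r\mathcal F(r,V_n/2,M_n)$ with $\|f_n^*-f_0\|_n^2=o(V_n/\sqrt n)$.

Condition (S1) involves no approximation rate, and it holds whenever $f_0$ changes sign. There is also an alternative to (G).

**(G′)** $r_n/(M_n\log n)^d\to\infty$.

**Theorem 4.1 (Asymptotic Normality).** *Assume (G) or (G′), and assume (S1) or (S2). Then every sieve estimator satisfies (1.1). If $\liminf_nV_n/\sqrt n>0$, none of these conditions is needed.*

*Proof.* By passing to subsequences we may assume that $V_n/\sqrt n\to v\in[0,\infty]$.

If $v=\infty$, apply Lemma 4.1 together with $\langle y-\hat f_n,\hat f_n\rangle\le\|y\|_n^2/4=O_p(1)$. If $0<v<\infty$, Proposition 3.1 gives
$$\langle y-\hat f_n,\hat f_n\rangle=\langle f_0-\hat f_n,\hat f_n\rangle+\langle\epsilon,\hat f_n\rangle=o_p(1),$$
and Lemma 4.1 again yields $\bar e(\hat f_n)=o_p(n^{-1/2})$.

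Now let $v=0$. Apply Lemma 2.1 with $m=\lfloor r_n/2\rfloor-1$, so that $p\le4V_nw_m/r_n$. Under (G), Proposition 2.1 gives
$$p\lesssim V_nr_n^{-1-1/(2d)}=o(n^{-1/2}).$$
Under (G′), it applies with $k=\lceil4\kappa M_n\log n\rceil$ and gives $w_m\le2\kappa M_nn^{-2}$, so again $p=o(n^{-1/2})$. We obtain $\tilde f_n\in\mathcal F(r_n-1,V_n,M_n)$ whose excess in $\mathcal F_n$ is $o_p(1/n)$, with $\|\tilde f_n-\hat f_n\|_n=o_p(n^{-1/2})$. It remains to prove that $\bar e(\tilde f_n)=o_p(n^{-1/2})$.

Assume (S1). By Proposition 3.1, $\|\tilde f_n+\bar e(\tilde f_n)-f_0\|_n=o_p(1)$. With probability tending to one, $\tilde f_n+\bar e(\tilde f_n)$ is therefore outside $\mathcal C$, and by Lemma 2.2 it belongs to $\mathcal F_n$. Its criterion value is $\mathbb Q_n(\tilde f_n)-\bar e(\tilde f_n)^2$. Hence $\bar e(\tilde f_n)^2$ is at most the excess of $\tilde f_n$.

Assume (S2). Let $\mu_n$ be the supremum of $|\langle y-\tilde f_n,\phi\rangle|$ over $\phi\in\mathcal U_{M_n}\cup\{1\}$. By Lemma 3.1(ii),
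$$\begin{aligned}\langle y-\tilde f_n,\tilde f_n\rangle&=\langle y-\tilde f_n,f_n^*\rangle+\langle f_0-\tilde f_n,\tilde f_n-f_n^*\rangle+\langle\epsilon,\tilde f_n-f_n^*\rangle\\&\le\tfrac12\mu_nV_n+\tfrac14\|f_0-f_n^*\|_n^2+o_p(V_n/\sqrt n).\end{aligned}$$
Lemma 4.1 now gives $\mu_n\le\mu_n/2+o_p(n^{-1/2})$, which completes the proof. ∎

The last step uses slack in a norm constraint, an idea that appears for convex classes in Nickl (2007) and in Qiu, Luedtke and Carone (2021).

For the usual designs, a function that violates (S1) must satisfy (S2). Call a design in $[-1,1]^d$ *regular* if two conditions hold. First, its empirical measures converge weakly to an absolutely continuous measure $\mu$ whose support is the cube. Second, slabs of width $n^{-1/2}$ contain $O(\sqrt n)$ design points, uniformly. An i.i.d. sample from a bounded positive density is almost surely regular, by Chernoff's bound applied to a net of polynomially many slabs.

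**Theorem 4.2 (All Continuous Functions).** *Let $\mathcal X=[-1,1]^d$, let the design be regular, and let $M_n\ge\sqrt n$. Under (G), conclusion (1.1) holds for every continuous $f_0$.*

*Proof.* By Theorem 4.1 and a subsequence argument, we may assume $\mathrm{dist}_n(f_0,\mathcal C)\to0$, and we need only verify (S2) along a further subsequence. By symmetry we may assume that $\|f_n-f_0\|_n\to0$ for networks $f_n$ with nonnegative weights. On the cube,
$$f_n=\int\mathbb I_H\,d\nu_n(H),\qquad H=\{\boldsymbol\omega^T\boldsymbol x>\tau\},$$
where $\nu_n$ is a positive measure on the compact set $\Theta=\{\|\boldsymbol\omega\|_2=1,\ |\tau|\le\sqrt d+1\}$.

Fix $\delta\in(0,1)$. A half-space that meets $I_\delta=[-1+\delta,1-\delta]^d$ contains one of the $2^d$ corner cubes of side $\delta$. For large $n$, each corner cube contains a design point at which $f_n\le\|f_0\|_\infty+1$. The half-spaces meeting $I_\delta$ thus have $\nu_n$-mass at most $K=2^d(\|f_0\|_\infty+1)$.

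Let $\delta=\delta_n\to0$ so slowly that this bound holds, and discard all other half-spaces. This leaves $f_n$ unchanged on $I_{\delta_n}$ and makes it bounded by $K$. The fraction of the design outside $I_{\delta_n}$ tends to zero, so still $\|f_n-f_0\|_n\to0$. Along a subsequence, $\nu_n$ converges weakly to a measure $\nu$ of mass at most $K$.

Since $\mu$ charges no hyperplane, for continuous $h$ we have $\langle h,\mathbb I_H\rangle\to\int_Hh\,d\mu$ uniformly on $\Theta$, and the limit is continuous on $\Theta$. Hence
$$\int hf_0\,d\mu=\lim_n\langle h,f_n\rangle=\int\!\!\int_Hh\,d\mu\,d\nu.$$
So $f_0=\int\mathbb I_H\,d\nu$ holds $\mu$-almost everywhere, and thus on a dense set. By continuity of $f_0$ and Fatou's lemma,
$$\nu\{\boldsymbol\omega^T\boldsymbol x>\tau\}\le f_0(\boldsymbol x)\le\nu\{\boldsymbol\omega^T\boldsymbol x\ge\tau\}\quad\text{for every }\boldsymbol x\in\mathcal X.$$

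Put $m_n=\sqrt n/(2\sqrt d+1)$ and $f_n^*=\int\sigma(m_n(\boldsymbol\omega^T\boldsymbol x-\tau))\,d\nu$. By Carathéodory's theorem, $f_n^*$ agrees on the design with a finite network with units in $\mathcal U_{M_n}$ and total weight at most $K$. Moreover,
$$|f_n^*(\boldsymbol x)-f_0(\boldsymbol x)|\le\int e^{-m_n|\boldsymbol\omega^T\boldsymbol x-\tau|}\,d\nu\le K.$$
Summing over slabs of width $n^{-1/2}$ gives $\|f_n^*-f_0\|_n^2=O(n^{-1/2})$. Since $V_n\to\infty$, (S2) follows. ∎

**Remark 4.1.** If $r_n\ge n^{2d/(2d+1)}$, then (G) holds for every sequence $V_n\to\infty$. Condition (G′) reaches much narrower networks. For $M_n=\log n$, a width of $(\log n)^{2d+1}$ suffices. The simulations of Shen et al. (2019) use $d=1$, $r_n=n^{1/8}$ and $V_n=10n^{1/10}$. For these sequences, Theorem 4.1 covers every continuous function that changes sign, provided $M_n=o(n^{1/8}/\log n)$.

All conditions on the width can be dropped if a small set of weight bounds is excluded. The proof averages over the level of the constraint, in the spirit of the monotonicity trick of Struwe (1988).

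**Theorem 4.3 (Arbitrary Width).** *Suppose that $\Delta_n^2=o(V_n/\sqrt n)$. There are non-random sets $\mathcal V_n\subset[V_n,2V_n]$ of Lebesgue measure $(1-o(1))V_n$ such that, for any $v_n\in\mathcal V_n$, every sieve estimator over $\mathcal F(r_n,v_n,M_n)$ satisfies (1.1).*

*Proof.* Let $\Phi(v)$ be the minimum of $\mathbb Q_n$ over $\mathcal F(r_n,v,M_n)$, and put $J_n(v)=n[\Phi(v)-\Phi(v+n^{-1/2})]\ge0$. Suppose $f$ has excess $\eta$ at level $v$, and let $c$ be $\bar e(f)$ truncated to $[-n^{-1/2},n^{-1/2}]$. Then $f+c$ is admissible at level $v+n^{-1/2}$, and $\mathbb Q_n(f+c)\le\mathbb Q_n(f)-c^2$. Therefore
$$\min\{n\bar e(f)^2,1\}\le n\eta+J_n(v).\tag{4.1}$$

Let $f_n^*$ attain $\Delta_n$ and let $f_n'$ attain $\Phi(3V_n)$. Since $\Phi$ is nonincreasing, Lemma 3.1(ii) gives
$$\frac1{V_n}\int_{V_n}^{2V_n}J_n(v)\,dv\le\frac{\sqrt n}{V_n}[\Phi(V_n)-\Phi(3V_n)]\le\frac{\sqrt n}{V_n}\big[\Delta_n^2+2\langle\epsilon,f_n'-f_n^*\rangle\big]=o_p(1).$$
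By Fubini's theorem and Jensen's inequality, the average $\delta_n$ of $\mathbb E\min\{J_n(v),1\}$ over $[V_n,2V_n]$ tends to zero. Take
$$\mathcal V_n=\big\{v\in[V_n,2V_n]:\ \mathbb E\min\{J_n(v),1\}\le\sqrt{\delta_n}\big\},$$
and apply Markov's inequality and (4.1). ∎

**Remark 4.2.** The hypothesis of Theorem 4.3 holds if $\Delta_n=O(n^{-1/4})$. It also follows from (C1) and (C2) when $\lambda\le3$, because then $\Delta_n^2=O(\rho_n^{-2})=o(V_n^3/n)$ and $V_n^2=o(\sqrt n)$. In that case (C3) and (C4) are unnecessary for most weight bounds.

**Corollary 4.1 (Plug-in Statistic).** *In each of Theorems 4.1–4.3, if $V_n=O(\sqrt n)$, then $T_n/\mathbb Q_n(\hat f_n)^{1/2}\xrightarrow{d}\mathcal N(0,1)$.*

*Proof.* Condition (E) gives $\|\epsilon\|_n\to\sigma_0$ in probability. By Proposition 3.1, $\|y-\hat f_n\|_n$ has the same limit. ∎

## 5. Necessity of the Growth Condition

We now construct problems in which no unit can be spared. All but one of the units are needed for upward jumps, and a single heavy unit accounts for every descent. The fitted value at the lowest design point then cannot be raised above zero without spending part of the budget.

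### 5.1. Limit Networks

Fix a large $n$ with $V\le\sqrt n$, and drop $n$ from the notation. Put $R=r-2$, let $\theta\in(0,1)$ be small, and set $\beta=\theta/V$. Write $\boldsymbol x=(\boldsymbol x',t)$, and call $t\in\mathbb R$ the height. The distinct design points are called *sites*. The *mass* of a site is the fraction of the design located there. The positions of the sites depend on a small parameter $\xi$, but their number and masses do not.

Both of our designs use a fixed number of vertical lines. Each line carries a bottom site, a top site, and $R+1$ *pairs* of sites between them. Pair $0$ is at heights $\pm\xi^4$. Pair $k\ge1$ is at heights $\ell_k(\boldsymbol x')\pm\xi^3$, where $\ell_k$ is affine. Each pair is at distance at least $\xi^2/2$ from the other sites of its line. The bottom sites, the top sites and the sites of pair $0$ have mass $\gtrsim1$.

For a function $u$, let $A_-u$ and $A_+u$ be its averages over the bottom sites and the top sites. Let $\partial_ku$ be its increment across pair $k$, averaged over the lines.

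Set $M=\xi^{-4}\log\frac{1+\beta}{1-\beta}$. Choose a sequence $\xi\to0$ along which the value vectors of $\mathcal U_M$ converge in Hausdorff distance, and along which the family of sets of sites cut off by half-spaces stays the same. The elements of the limit set are *limit units*. Using them in the definition of $\mathcal F(r,V,M)$ gives the *limit networks*.

For the actual design we take $\xi$ so small that the Hausdorff distance, in the supremum norm, is below $n^{-4}$. A sieve estimator is then within $n^{-3}$ of a limit network whose excess among limit networks is $o_p(1/n)$. It therefore suffices to study limit networks.

A limit unit is *rising* if it is a subsequential limit of units with $\gamma_d\ge0$. Such units have the following property.

**(P)** If a rising limit unit increases across a pair, then it equals $0$ at all lower sites of that line and $1$ at all higher ones. Its increase across pair $0$ is at most $\beta$.

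Indeed, an increase bounded away from zero over a distance of at most $2\xi^3$ forces $\gamma_d\ge c\xi^{-3}$. It also puts the zero of $\boldsymbol\gamma^T\boldsymbol x+\gamma_0$ on that line within $O(\xi^3)$ of the pair. The last claim holds because $2\sigma(M\xi^4)-1=\beta$.

Given $0<L\le V/8$, put $b=(V+1)/2$ and $B=(V-1)/2-L\ge V/4$. Define $t_0$ by $b\sigma(t_0)=B/2-1$, and define the limit units
$$\phi_0=\lim\sigma(Mt),\qquad\phi_k=\lim\sigma\big(\xi^{-7/2}(t-\ell_k)\big),\qquad\psi=\lim\sigma(t/\xi+t_0).$$
Our *reference networks* have the form
$$g=S+B\phi_0-b\psi.\tag{5.1}$$
Here $S$ is a nonnegative combination of $R$ rising limit units with total weight $L$, and $A_-S=\partial_0S=0$ and $A_+S=L$. Thus $g$ is a limit network with
$$A_-g=0,\qquad A_+g=-1,\qquad\partial_0g=B\beta\ge\theta/4.$$

After reflecting a set $J$ of its units, any limit network can be written with rising units $\varphi_j$ as
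$$f=\alpha_0-\sum_{j\in J}c_j+\sum_{j=1}^rc_j\varphi_j,\qquad|\alpha_0|+\sum_j|c_j|\le V.\tag{5.2}$$

**Lemma 5.1.** *Let $\Lambda$ be a linear functional with $\Lambda1=0$ and $\Lambda g=V$. Put $D=D(f)=V-\Lambda f$, and let $0<p\le1$. Suppose that*

*(a) $|\Lambda\varphi|\le A_+\varphi-A_-\varphi$ for every rising limit unit $\varphi$;*

*(b) $\|f-g\|_n+D\gtrsim p$ whenever at least two of the $c_j$ in (5.2) are negative.*

*Then there is a constant $K=K(d)$ with the following property. If $0<s\le p/(4K)$, and $h$ is the function on the sites defined by $\langle h,u\rangle=s(A_-u+2K\Lambda u)$, then every limit network satisfies*
$$\langle h,f-g\rangle\le\tfrac14\|f-g\|_n^2-KsD.$$

*Proof.* Put $\delta_j=1-\operatorname{sgn}(c_j)\Lambda\varphi_j$. By (a), $\delta_j\ge A_-\varphi_j+(1-A_+\varphi_j)\ge0$, and
$$D\ge|\alpha_0|+\sum_j|c_j|\delta_j.\tag{5.3}$$
It follows from (5.2) that
$$A_-f\le D-\sum_{j\in J}c_j,\qquad A_+f\ge\sum_{j\notin J}c_j-D.$$
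If at most one $c_j$ is negative, one of these two sums is nonnegative. Then $A_-f\le D$ or $A_+(f-g)+D\ge1$. Together with (b), this shows that every $f$ satisfies
$$A_-f\le D\qquad\text{or}\qquad\|f-g\|_n+D\gtrsim p.$$
In the second case, either $\|f-g\|_n\le D$ or $\|f-g\|_n\gtrsim p$. Since $A_-f\lesssim\|f-g\|_n$, in all cases
$$A_-f\le K\big(D+\|f-g\|_n^2/p\big).$$
Insert this in $\langle h,f-g\rangle=s(A_-f-2KD)$. ∎

### 5.2. Two Designs

**Design A ($d=1$).** Let $r=o(n)$, $0<a\le\theta$ and $L=aR\le V/8$. There is one line, with bottom and top sites at $\mp(1/2+1/n)$.

Divide the pairs $1,\dots,R$ into consecutive groups of size $\lfloor\theta/a\rfloor$, the last possibly smaller. Add an end site on each side of each group, and call the result a *tooth*. There are at most $V/\theta$ teeth. Tooth $i$ begins at $\xi t_i$, and its end sites and pair centres are spaced $\xi^2$ apart. A gap between consecutive sites of one tooth is an *inner gap*.

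Place $\lfloor n/8\rfloor$ design points at the bottom site, at the top site, and at each site of pair $0$. Spread half of the remaining points as evenly as possible over the end sites, and the other half over the pairs $1,\dots,R$.

A *staircase* is a function $S$ with $A_-S=0$ and $A_+S=L$ that changes only across inner gaps, and increases by at least $a/6$ across each. Every staircase is allowed in (5.1). To see this, assign each inner gap to a pair that it touches. Units with slope of order $\xi^{-3}$ can take any two increasing values in $(0,1)$ on that pair. Hence a single limit unit can divide its rise arbitrarily among the three gaps touching the pair.

Let $S_0$ be the staircase that rises by $ak$, in equal increments, across a tooth with $k$ pairs. Let $g_0$ be its reference network, and let $L_i$ be the value of $S_0$ at the start of tooth $i$. Define $0<t_1<t_2<\cdots$ by
$$b\sigma(t_i+t_0)=B+L_i-1.$$
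Then $|g_0-1|\le\theta$ on pair $0$ and on all teeth. Finally, set
$$\Lambda u=\frac2\beta\partial_0u+2\sum_i(\text{increment of }u\text{ across tooth }i)-(A_+u-A_-u).$$

**Lemma 5.2.** *In Design A, Lemma 5.1 applies to every staircase, with $p=a/\sqrt r$, and $\|h\|_\infty\lesssim sV/\theta$. Let $k(f)$ be the number of pairs among $1,\dots,R$ across which no $\varphi_j$ with $c_j>0$ increases. Then*
$$\|f-g\|_n^2\gtrsim k(f)p^2.\tag{5.4}$$

*Proof.* We have $\Lambda S=L$, $\Lambda\phi_0=1$ and $\Lambda\psi=-1$, so $\Lambda g=V$. If $\partial_0\varphi>0$, then (P) gives $\Lambda\varphi=2\partial_0\varphi/\beta-1\in[-1,1]$ and $A_+\varphi-A_-\varphi=1$. If $\partial_0\varphi=0$, condition (a) follows from monotonicity.

Across each pair counted by $k(f)$, the function $f$ does not increase, while $g$ increases by at least $a/6$. These sites have mass $\gtrsim1/r$, which gives (5.4).

If two of the $c_j$ are negative, at most $R$ are positive. By (P), each unit increases across at most one of the $R+1$ pairs. So $k(f)\ge1$ or $\partial_0(g-f)\ge\theta/4$, and (b) follows. The bound on $h$ follows by dividing the coefficients of $A_-$ and $\Lambda$ by the masses. ∎

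**Design B ($d\ge2$).** Let $r^{2+1/d}=o(n)$, $q=\lceil r^{1/d}\rceil$, $L=\theta$ and $a=\theta/R$. Proposition A.1 in the Appendix provides affine functions $\ell_1,\dots,\ell_R$ and a *cloud* of $\lfloor n/2\rfloor$ points, off their graphs, such that
$$\frac1n\sum_{\boldsymbol x\in\mathrm{cloud}}\Big(\sum_{k=1}^Ru_k\phi_k(\boldsymbol x)\Big)^2\gtrsim\frac1q\sum_ku_k^2.\tag{5.5}$$
By a dilation and a translation, move this configuration so that the cloud is within $1/n$ of $(\boldsymbol0,-1/2)$. Put $\ell_0\equiv0$.

Take $d+1$ vertical lines, over points $\boldsymbol x_0',\dots,\boldsymbol x_d'$ at distance $O(1/n)$ from $\boldsymbol0$, with the following properties.

1. The first $d$ points are the vertices of a simplex that contains $\boldsymbol x_d'$ and the projection of the cloud.
2. The values of $\ell_0,\dots,\ell_R$ at each $\boldsymbol x_i'$ are distinct.
3. An affine function that agrees at each $\boldsymbol x_i'$ with one of the $\ell_k$ is itself one of the $\ell_k$.

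Generic points will do. For property 3, the conditions at the first $d$ points leave finitely many affine functions, and we choose $\boldsymbol x_d'$ where no two of them agree.

On each line, put the bottom site just below the pairs $1,\dots,R$. Put a *buffer* site of mass $\gtrsim1$ at a common height just above these pairs and the cloud. Put the top site at height $1/2+1/n$. Give the sites of the pairs $1,\dots,R$ mass $\gtrsim1/r$. Let $W$ be the set of sites not higher than the buffers.

The reference networks have $S=\sum_ka_k\phi_k$, with $a_k\ge a/2$ and $\sum_ka_k=\theta$. Let $g_0$ correspond to $a_k\equiv a$. Then $|g_0|\le\theta$ on $W$, and $|g_0-1|\le2\theta$ on pair $0$. With $A_0$ the average over the buffers, set
$$\Lambda u=\frac2\beta\partial_0u+\sum_{k=1}^R\partial_ku-(A_+u-A_0u).$$
Let $\mathcal B_W$ be the symmetric convex hull of the indicators of single sites of $W$ and of the sets $H\cap W$, where $H$ is a half-space.

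**Lemma 5.3.** *In Design B, Lemma 5.1 applies to every reference network, with $p=a/\sqrt q$, and $\|h\|_\infty\lesssim s(r+V/\theta)$. On $W$, every limit network has the form*
$$f=c+\sum_{k=1}^Rv_k\phi_k+\rho,\qquad c,v_k\in\mathbb R,\quad\rho\in(d+1)D\,\mathcal B_W.\tag{5.6}$$

*Proof.* The identity $\Lambda g=V$, condition (a) and the bound on $h$ follow as in Lemma 5.2, line by line. For (5.6) we sort the units in (5.2) into three classes.

First suppose that $c_j>0$ and that $\varphi_j$ increases across a pair on every line. The approximating units have the form $\sigma(\gamma_d(t-\ell(\boldsymbol x')))$ with $\gamma_d\to\infty$, and each $\ell(\boldsymbol x_i')$ tends to one of the values $\ell_k(\boldsymbol x_i')$. By properties 1–3, $\ell$ tends to a single $\ell_k$. So $\varphi_j=\phi_k$ except on the pairs with index $k$, and we say that $\varphi_j$ has *type* $k$. A unit of type $0$ vanishes on $W$. For type $k\ge1$, the sum of $|\varphi_j-\phi_k|$ over all sites is $(d+1)(1-\partial_k\varphi_j)=(d+1)\delta_j$.

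Next suppose that $c_j>0$ and $\varphi_j$ has no type. Then one line contributes at most zero to $\Lambda\varphi_j$, so $(d+1)\delta_j\ge1$.

Finally suppose that $c_j<0$. Then $\delta_j\ge A_0\varphi_j$. Every site of $W$ lies at or vertically below a point of the convex hull of the buffers. Hence on $W$, the unit $\varphi_j$ is at most its largest buffer value.

In the last two classes, $0\le\varphi_j\le(d+1)\delta_j$ on $W$. The level sets of $\varphi_j$ are cut off by half-spaces, so $\varphi_j\mathbb I_W\in(d+1)\delta_j\mathcal B_W$. Now (5.3) gives (5.6), with $v_k$ the total weight of the units of type $k$.

If two of the $c_j$ are negative, some type $k\in\{0,\dots,R\}$ is missing. If $k=0$, then $\partial_0f\le(d+1)D$, whereas $\partial_0g\ge\theta/4$. If $k\ge1$, then $v_k=0$. Evaluating (5.6) at the bottom sites gives $|c|\lesssim\|f-g\|_n+D$, and (5.5) then gives $a_k/\sqrt q\lesssim\|f-g\|_n+D$. This proves (b). ∎

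### 5.3. Failure of Normality

In this subsection $\mathcal X=[-1,1]^d$, and sequences $r_n,V_n\to\infty$ are given.

**Theorem 5.1 (Necessity).** *Let $d=1$. Condition (G) holds if and only if $T_n\xrightarrow{d}\mathcal N(0,\sigma_0^2)$ for every $M_n\to\infty$, every design, every continuous $f_0$ that changes sign, all errors satisfying (E), and every sieve estimator.*

The counterexample in Theorem 5.1 has heteroscedastic errors. With i.i.d. errors we lose only a logarithm.

**Theorem 5.2 (Gaussian Errors).** *Let the errors be i.i.d. $\mathcal N(0,1)$, and put $n'=n/\log n$. Suppose that, along a subsequence, either*

*(i) $d=1$, $V_n^2=o(n')$ and $r_n=o\big((n'V_n^2)^{1/3}\big)$, or*

*(ii) $d\ge2$, $V_n^2=o(n)$ and $r_n=o\big((n')^{d/(2d+1)}\big)$.*

*Then there are $M_n\to\infty$, designs, and a continuous $f_0$ that changes sign, such that for every sieve estimator $T_n\to-\infty$ in probability along a subsequence.*

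*Proof of Theorems 5.1 and 5.2.* Sufficiency in Theorem 5.1 is part of Theorem 4.1.

In each counterexample we set $f_0=g_0+h$ at the sites, with $\theta\to0$ and $\|h\|_\infty\to0$ along the subsequence. These values come from one continuous function, for the following reason. The sites approach the three points $(\boldsymbol0,-1/2)$, $(\boldsymbol0,0)$ and $(\boldsymbol0,1/2)$, and can be taken distinct from them. The values near these points tend to $0$, $1$ and $-1$. Thin the subsequence so that the designs are disjoint, and apply Tietze's theorem. For the remaining $n$, divide the design equally between the last two points and take $M_n=n$. The resulting $f_0$ changes sign.

Let $f$ be the limit network that approximates $\hat f_n$. Since $\langle h,1\rangle=s$,
$$T_n=\sqrt n\langle f-g_0,1\rangle-\sqrt n\,s+o(1).\tag{5.7}$$
If $y=g+h+\zeta$ for a reference network $g$, then $\mathbb Q_n(f)\le\mathbb Q_n(g)+o_p(1/n)$ and Lemma 5.1 give
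$$\tfrac12\|f-g\|_n^2+2KsD\le2\langle\zeta,f-g\rangle+o_p(1/n).\tag{5.8}$$

*Necessity in Theorem 5.1.* If (G) fails, then $V=o(\sqrt n)$ and $r^3=O(nV^2)$ along a subsequence. Use Design A with $a=c\sqrt{r/n}$, where the constant $c$ is so small that $aR\le V/8$. Take $\theta=\max\{a,(V/\sqrt n)^{1/2}\}$ and $s=p/(4K)$. Then $\|h\|_\infty=O(\theta)\to0$, and $s=s_0/\sqrt n$ for a constant $s_0>0$.

Let the $\lfloor n/8\rfloor$ errors at the top site be $\mathcal N(0,(s_0/16)^2)$, and let the other errors be zero. Use the same error laws for the remaining $n$. Then (E) holds. For every function $u$ on the sites,
$$\sqrt n|\langle\epsilon,u\rangle|\le s_0|Z|\,\|u\|_n/16,$$
where $Z$ is standard normal. By (5.8) with $g=g_0$, we get $\sqrt n\|f-g_0\|_n\le s_0|Z|/4+o_p(1)$. By (5.7),
$$T_n\le s_0(|Z|/4-1)+o_p(1).$$
Along the subsequence, $\liminf\mathbb P(T_n<0)\ge\mathbb P(|Z|<3)>1/2$. This excludes a centred normal limit.

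*Theorem 5.2(i).* Use Design A with $a=\theta^{-2}\sqrt{r/n'}$, so that $p=\theta^{-2}/\sqrt{n'}$, and take $s=\theta p$. Let $\theta\to0$ so slowly that $a\le\theta$, $aR\le V/8$ and $sV/\theta\to0$.

Let $\mathcal L$ be the space of functions that vanish at the bottom and top sites and change only across inner gaps. Let $P$ be the orthogonal projection of $\mathbb R^n$ on $\mathcal L$. The increments of $P\epsilon$ are centred Gaussian with variance $\lesssim r/n$, so the largest in absolute value is $o_p(a)$. With probability tending to one, $g=g_0+P\epsilon$ is therefore a reference network, and (5.8) holds with $\zeta=\epsilon-P\epsilon$.

Write $k=k(f)$. By (P), at least $R-k$ of the $\varphi_j$ lie in $\mathcal L+\mathbb R\phi_1$. So $f-g\in\mathcal L+E$, where $E$ is spanned by $1,\phi_0,\phi_1,\psi$ and at most $k+2$ further limit units.

Units form a VC-subgraph class, so their covering numbers are polynomial, uniformly over designs (van der Vaart and Wellner, 1996, Theorem 2.6.7). The limit units thus have an $n^{-3}$-net of size $n^{O(1)}$. Replacing the $k+2$ units by elements of this net changes $f$ by at most $n^{-2}$ in norm.

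For each fixed $E$, the projection of $\zeta$ on $\mathcal L+E$ has squared norm $n^{-1}\chi^2$, with at most $k+6$ degrees of freedom. Take a union bound over the $n^{O(k+2)}$ choices of $E$ and over $k$. With probability tending to one, all these squared norms are $\lesssim(k+1)/n'$. Then (5.4) and (5.8) give
$$k\theta^{-4}/n'\lesssim\|f-g\|_n^2\lesssim(k+1)/n'.$$
Hence $k=0$ for large $n$. Since $\sqrt n\langle P\epsilon,1\rangle=O_p(1)$, (5.7) yields
$$T_n=\big(O_p(1)-\theta^{-1}\big)\sqrt{\log n}.$$

*Theorem 5.2(ii).* Use Design B, in which $p\asymp\theta r^{-1-1/(2d)}$, and take $s=1/(\theta\sqrt n)$. Let $\theta\to0$ so slowly that $p\ge\theta^{-2}/\sqrt{n'}$ and $s(r+V/\theta)\to0$.

Now let $P$ be the projection on $\mathcal L=\{\sum_{k\ge1}u_k\phi_k:\sum_ku_k=0\}$. By (5.5), the coefficients of $P\epsilon$ have variance $\lesssim q/n$, so the largest in absolute value is $o_p(a)$. With probability tending to one, (5.8) again holds with $g=g_0+P\epsilon$ and $\zeta=\epsilon-P\epsilon$.

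By (5.6), $f-g-\rho\in\mathcal L+E$, where $E$ is spanned by $1$, $\phi_1$ and the indicators of the $3(d+1)$ sites outside $W$. The projection of $\zeta$ on $\mathcal L+E$ has norm $O_p(n^{-1/2})$. Since $P\epsilon$ is centred and independent of $\zeta$, Jensen's inequality gives
$$\mathbb E\sup_{u\in\mathcal B_W}|\langle\zeta,u\rangle|\le\mathbb E\sup_{u\in\mathcal B_W}|\langle\epsilon,u\rangle|\lesssim n^{-1/2}.$$
The last step uses Lemma 3.1(i) for the half-spaces, and $\sum_z\mathbb E\langle\epsilon,\mathbb I_{\{z\}}\rangle^2=1/n$ for the single sites $z$. As $\|\rho\|_n\lesssim D$, (5.8) becomes
$$\tfrac12\|f-g\|_n^2+2KsD\le O_p(n^{-1/2})\big(\|f-g\|_n+D\big)+o_p(1/n).$$
Since $\sqrt n\,s\to\infty$, we conclude that $\|f-g\|_n=O_p(n^{-1/2})$. By (5.7), $T_n=O_p(1)-\theta^{-1}$. ∎

**Remark 5.1.** When $V_n=n^{o(1)}$, Theorems 4.1 and 5.2 show that the critical width is $n^{d/(2d+1)+o(1)}$ in every dimension. Also, every pair of sequences satisfying (C1) falls under Theorem 5.2. In that range some additional assumption, such as (G′), is therefore unavoidable.

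## 6. Discussion

Normality of $T_n$ does not require the sieve to be small. It holds when either the width or the weight budget is large enough, and in dimension one condition (G) describes the trade-off exactly. Lemmas 2.1 and 2.2 alter only the last hidden layer and the output weights. Hence the identity in Corollary 2.1 also holds for deeper networks whose last hidden layer consists of at least $n+2$ logistic units.

Several questions remain open. For $d\ge2$ we have shown that the power of $n$ in (G) is optimal, but not the power of $V_n$. For i.i.d. errors, a logarithmic factor separates our necessary and sufficient conditions even when $d=1$. The counterexamples use irregular designs and very large $M_n$, so a weaker condition may suffice in Theorem 4.2. Finally, like the theorem of Shen et al. (2019), our results concern approximate global minimizers and do not address how to compute them.

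## Appendix

The following bound is a discrete relative of the discrepancy inequality of Alexander (1990).

**Proposition A.1.** *Let $d\ge2$, and let $\boldsymbol z_1,\dots,\boldsymbol z_R$ be distinct points of $\{1/q,2/q,\dots,1\}^d$. Put $\ell_k(\boldsymbol x')=\boldsymbol z_k^T(1,\boldsymbol x')$ and $\phi_k=\mathbb I\{t>\ell_k(\boldsymbol x')\}$. If $m/(R^2q)$ exceeds a constant depending on $d$, there are $m$ distinct points of $\Omega=[-1,1]^{d-1}\times[-d-1,d+1]$, off the graphs of the $\ell_k$, such that*
$$\frac1m\sum_{i=1}^m\Big(\sum_ku_k\phi_k(\boldsymbol x_i)\Big)^2\gtrsim\frac{\|\boldsymbol u\|_2^2}q\qquad\text{for all }\boldsymbol u\in\mathbb R^R.$$

*Proof.* Let $F=\sum_{k\ge1}u_k\phi_k$. Put $\boldsymbol z_0=\boldsymbol0$, $u_0=-\sum_{k\ge1}u_k$ and $\tilde F=F+u_0\mathbb I\{t>0\}$. For $\boldsymbol x'\in[-1,1]^{d-1}$, we have $\tilde F=0$ when $|t|>d$, and $F=-u_0$ when $t>d$. Hence $\int_\Omega\tilde F^2\lesssim\int_\Omega F^2$.

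Let $U(\boldsymbol\omega)=\sum_{k\ge0}u_ke^{-i\boldsymbol z_k^T\boldsymbol\omega}$. Plancherel's identity in $t$ gives
$$\int_\Omega\tilde F^2=\frac1{2\pi}\int_{[-1,1]^{d-1}}\int_{\mathbb R}\frac{|U(\omega,\omega\boldsymbol x')|^2}{\omega^2}\,d\omega\,d\boldsymbol x'.$$
Substitute $\boldsymbol\omega'=\omega\boldsymbol x'$, and restrict $(\omega,\boldsymbol\omega')$ to $[2\pi q,4\pi q]\times[0,2\pi q]^{d-1}$. The exponentials are orthogonal on this cube. So the integral is $\gtrsim q^{-d-1}q^d\|\boldsymbol u\|_2^2$.

The Gram matrix $G$ of the $\phi_k$ under the uniform law on $\Omega$ therefore has smallest eigenvalue $\gtrsim1/q$. The vector $\boldsymbol v(\boldsymbol x)=G^{-1/2}(\phi_k(\boldsymbol x))_k$ satisfies $\|\boldsymbol v\|_2^2\lesssim Rq$ and $\mathbb E\|\boldsymbol v\|_2^2=R$. For independent uniform points, in the Frobenius norm,
$$\mathbb E\Big\|\frac1m\sum_i\boldsymbol v(\boldsymbol x_i)\boldsymbol v(\boldsymbol x_i)^T-I\Big\|_F^2\le\frac{\mathbb E\|\boldsymbol v\|_2^4}m\lesssim\frac{R^2q}m.$$
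With positive probability, the empirical Gram matrix is thus at least $G/2$. The points are almost surely distinct and off the graphs. ∎

## References

Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica* 10.

Ballarin, G., Gonon, L. and Grigoryeva, L. (2026). Statistical inference with ill-conditioned random weight neural network sieves. arXiv:2611.26410.

Chen, X. and White, H. (1999). Improved rates and asymptotic normality for nonparametric neural network estimators. *IEEE Trans. Inform. Theory* 45.

Fabozzi, F. J., Fallahgoul, H., Franstianto, V. and Loeper, G. (2024). Asymptotic properties of ReLU FFN sieve estimators. *Stud. Nonlinear Dyn. Econom.* doi:10.1515/snde-2023-0072.

Hassibi, B. and Stork, D. G. (1993). Second order derivatives for network pruning: Optimal Brain Surgeon. *Adv. Neural Inf. Process. Syst.* 5.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69.

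Hornik, K., Stinchcombe, M. and White, H. (1989). Multilayer feedforward networks are universal approximators. *Neural Networks* 2.

Igel, C. and Oehmcke, S. (2022). Remember to correct the bias when using deep learning for regression! arXiv:2203.16470.

Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.* 20.

Makovoz, Y. (1996). Random approximants and neural networks. *J. Approx. Theory* 85.

Matoušek, J. (1999). *Geometric Discrepancy*. Springer.

Nickl, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. *Probab. Theory Related Fields* 138.

Qiu, H., Luedtke, A. and Carone, M. (2021). Universal sieve-based strategies for efficient estimation using machine learning tools. *Bernoulli* 27.

Shen, X. (1997). On methods of sieves and penalization. *Ann. Statist.* 25.

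Shen, X., Jiang, C., Sakhanenko, L. and Lu, Q. (2019). Asymptotic properties of neural network sieve estimators. arXiv:1906.00875, whose numbering is used here. Published in *J. Nonparametr. Stat.* (2023).

Struwe, M. (1988). The existence of surfaces of constant mean curvature with free boundaries. *Acta Math.* 160.

Sussmann, H. J. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wüthrich, M. V. (2020). Bias regularization in neural network models for general insurance pricing. *Eur. Actuar. J.* 10.

Yang, Y. and Zhou, D.-X. (2024). Nonparametric regression using over-parameterized shallow ReLU neural networks. *J. Mach. Learn. Res.* 25.
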